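# Optimal Algorithms and Hardness for Learning from Label Proportions with Polynomially Many Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), feature-vectors come in bags and only the fraction of positive labels in each bag is revealed. We consider $m$ bags in $\mathbb R^d$ whose proportions are all matched by an unknown linear threshold function (LTF). Saket [17] showed how to satisfy a constant fraction of such bags when their size is at most 3, and asked for algorithms for larger bags. For bags of size $q$, that work proved a hardness factor of $1/q+o(1)$ against functions of constantly many LTFs.

We prove that from bag size 4 onwards, hypotheses built from LTFs can do little better than memorize. For every constant $C$, it is NP-hard to satisfy more than a $d^{-C}$ fraction of the bags using any function of $d^C$ LTFs. Under randomized reductions it is NP-hard to satisfy more than $\ell m^{\varepsilon}$ bags using $\ell$ LTFs. In particular, a single LTF has the essentially optimal inapproximability factor $m^{1-\varepsilon}$.

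We also determine the exact thresholds for smaller bags. A function of $O(\log m)$ LTFs satisfying a $4/9$ fraction of bags of size $\le2$, or a $\sqrt5-2$ fraction of bags of size $\le 3$, can be found efficiently. Unless NP = RP, neither constant can be improved, even with $m^{1-\varepsilon}$ LTFs.

## 1 Introduction

A *bag* is a small set of feature-vectors together with the proportion of them that have label 1. A classifier *satisfies* the bag if it reproduces this proportion. We are interested in bags labeled by an LTF, that is, by $\mathsf{pos}(h(\mathbf x))$ where $h$ is an affine function and $\mathsf{pos}(z)=\mathbb 1_{\{z>0\}}$. The task is to compute a classifier that satisfies many of them.

Linear programming satisfies all bags of size 1. Semi-definite programming satisfies a $2/5$ fraction of bags of size $\le2$ [16] and a $1/12$ fraction of bags of size $\le 3$ [17]. The case of size $q\ge4$ is the main open question of [17]. The hardness factor $1/q+o(1)$ proved there leaves room for a constant factor algorithm for every $q$.

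It also leaves room for a richer hypothesis. The hardness results of [16, 17] allow only constantly many LTFs, whereas an efficient learner can output polynomially many, arranged in a network, a decision forest or a boosted ensemble. The basic learnability question is therefore: *can an efficient learner, using as many LTFs as it has time to write down, satisfy even an inverse polynomial fraction of the bags?*

We show that the answer is negative for every $q\ge4$, and we find the best fraction such a learner can guarantee for $q=2$ and $q=3$. The main new tool is a gap amplification which preserves perfect completeness and makes the soundness smaller than any prescribed inverse polynomial in the dimension.

### 1.1 Previous Related Work

A PAC-style formulation of LLP is due to [18]. The works closest to ours are [16, 17], and the latter also gives a $4/9+o(1)$ hardness factor for $q=2$ against constantly many LTFs. Subsequently, [8] studied disjunctions and parities, [5] learned LTFs from random bags of Gaussian vectors, and [11] studied boosting from aggregate labels.

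Several ingredients of our reduction come from earlier work.

- Encoding Label Cover by linear equations, and replacing an equation by two nearby points, go back to [4]; see [12] for a recent use of the latter. We impose the equations by folding, as in [10, 17].
- Amplification by expander walks follows [1], and sparsification by random sampling follows [19].
- The four-bit function in Sec. 2.1 is, up to signs, that of Ambainis [3]. Its large minimum certificate size was exploited by [15]. Iterating a function of unexpectedly low degree is the idea behind the rank versus communication separation of [14].

A near-linear inapproximability factor is known for satisfying rational linear equations [7]. That problem is easy on satisfiable instances, which are the only ones we consider.

### 1.2 Problem Definition

An instance of LLP-LTF$[q]$ is a list of $m$ bags $B\subseteq\mathbb Q^d$ with $|B|\le q$, each with a label sum $s_B\in\{0,\dots,|B|\}$. Its label proportion is $s_B/|B|$. The bag is *monochromatic* if $s_B\in\{0,|B|\}$. A classifier $F$ satisfies $B$ if $\sum_{\mathbf x\in B}F(\mathbf x)=s_B$, and it *splits* a set if it is not constant on that set. The instance is *satisfiable* if one LTF satisfies all of its bags.

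A *function of $\ell$ LTFs* is a classifier $f(\mathsf{pos}(h_1),\dots,\mathsf{pos}(h_\ell))$ with $f:\{0,1\}^\ell\to\{0,1\}$ arbitrary. Examples are layered threshold networks of any depth with $\ell$ units in the first layer, and decision forests with $\ell$ linear splits in total.

### 1.3 Our Results

Our main theorem concerns bags of size at least 4.

**Theorem 1.1.** *Fix $q\ge4$.*

*(a) For every constant $C\geq 1$, it is NP-hard to distinguish satisfiable instances of* LLP-LTF$[q]$ *from instances in which every function of $d^C$ LTFs satisfies at most a $d^{-C}$ fraction of the bags.*

*(b) For every constant $\varepsilon\in(0,1)$, it is NP-hard under randomized reductions to distinguish satisfiable instances from instances in which, for every $\ell$, every function of $\ell$ LTFs satisfies at most $\ell m^\varepsilon$ bags.*

*In both parts the bags are pairwise disjoint, have size exactly $q$, and have label sum $q-1$.*

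Part (b) is tight up to the factor $m^\varepsilon$. One bag can be satisfied by solving a linear program for each of its labelings, and $\ell$ parallel LTFs suffice to memorize $\lfloor\ell/q\rfloor$ disjoint bags. Because $C$ is arbitrary, part (a) rules out weak learning.

**Corollary 1.2.** *Consider distributions over bags of size 4 in $\mathbb Q^d$, with $b$-bit coordinates, whose bags are all satisfied by one LTF. Unless* NP = RP, *no algorithm with sample access to such a distribution runs in time $\mathrm{poly}(d,b)$ and, with probability at least $1/2$, outputs a Boolean circuit applied to LTFs that satisfies a $1/\mathrm{poly}(d,b)$ fraction of the bags.*

For smaller bags, put
$$\vartheta_2=4/9,\qquad \vartheta_3=\sqrt5-2\approx0.236.$$

**Theorem 1.3.** *For $q\in\{2,3\}$ there is a randomized polynomial time algorithm which, on a satisfiable instance of* LLP-LTF$[q]$, *outputs with probability at least $0.99$ a function of $O(\log m)$ LTFs satisfying at least $\vartheta_q m$ bags.*

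**Theorem 1.4.** *Let $q\in\{2,3\}$ and let $C,\zeta,\varepsilon>0$ be constants. It is NP-hard to find a function of $d^C$ LTFs satisfying more than a $\vartheta_q+\zeta$ fraction of the bags of a satisfiable instance of* LLP-LTF$[q]$. *Under randomized reductions the same holds for functions of $m^{1-\varepsilon}$ LTFs.*

Our hard instances have exponentially small margins, and the hardness applies to hypotheses that access their input through LTFs. Theorem 1.3 concerns the given bags, and we make no generalization claim for it.

### 1.4 Overview of the Algorithm

The proportions certify that certain small sets contain both labels. Repeated use of the splitting algorithm of [17] gives an arrangement of $O(\log m)$ hyperplanes in which none of these sets lies within one cell. We then label the cells independently, each biased towards a preferred label.

The delicate case is a non-monochromatic triple with two vectors in the same cell. That cell should prefer the majority label of the triple. We make all such preferences consistent by also splitting sets of size up to 4 drawn from *two different* bags. If the preferred label is used with probability $\beta$, the two worst kinds of triple are satisfied with probabilities $\beta^3$ and $\beta(1-\beta)$. Equating these gives $\sqrt5-2$.

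### 1.5 Overview of Hardness

Consider a bag made of two pairs of nearly identical vectors, with label sum 3. A classifier satisfying it must separate one of the pairs, so one of its hyperplanes must pass through a tiny cluster. We construct many *groups* of tiny clusters. In the YES case one hyperplane passes through all but one cluster of every group. In the NO case every hyperplane misses all clusters of almost every group.

The difficulty is quantitative. Any $d$ points lie on a hyperplane, so soundness $d^{-C}$ requires far more groups than coordinates. Taking products does not suffice, since it raises the dimension and the soundness to the same power.

We first obtain a linear encoding of Label Cover in dimension $n^{O(1)}$. In the NO case every normalized solution gives nonzero weight to $\log^2 n$ labels at all but an $n^{-1/2}$ fraction of the locations. We then read one bit from each of $L$ copies of this encoding and apply a Boolean function of degree $D$. Because the degree is low, this takes only $n^{O(D)}$ coordinates.

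The function is chosen so that, even after any $\rho D$ variables are excluded, varying just $D$ of the others certifies that it is not constant, through an identity of degree $O(D)$. Here $\rho$ is an arbitrarily large constant. A cheating solution must therefore be lucky in about $\rho D$ copies, which has probability $n^{-\Omega(\rho D)}=d^{-\Omega(\rho)}$. The low-degree identity is needed because a cheating solution is a signed measure on labelings, and the test sees only its low-order marginals.

**Organization of the paper.** Sec. 2 lists the results we use and constructs the low-degree functions. Sec. 3 proves Theorem 1.3. Sec. 4 derives all the hardness results from one geometric theorem, which is proved in Appendices A and B.

## 2 Preliminaries

Logarithms are to base 2. The following is Theorem 1.3 of [17], applied to non-monochromatic bags of size at most 4.

**Theorem 2.1** ([17]). *There are a constant $c_1>0$ and a randomized polynomial time algorithm with the following guarantee. Given sets of at most 4 vectors, all split by a common LTF, it outputs an LTF splitting at least a $c_1$ fraction of them in expectation.*

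A Label Cover instance is a bipartite multigraph with an alphabet $\Sigma$ and, for each edge $(u,u')$ from left to right, a possibly partial map $\pi:\Sigma\to\Sigma$. A labeling satisfies the edge if $\pi$ sends the label of $u$ to that of $u'$.

**Theorem 2.2** ([6], Corollary 1.4). *Given a Label Cover instance with at most $n$ vertices, edges and labels, it is NP-hard to distinguish the* YES *case, where some labeling satisfies all edges, from the* NO *case, where every labeling satisfies at most a $(\log n)^{-6}$ fraction.*

**Theorem 2.3** ([9], Theorems 3.6 and 8.2, with graph powering). *For every perfect square $N$ and $\lambda\in(0,1/2)$, one can construct in time $\mathrm{poly}(N/\lambda)$ a regular multigraph on $N$ vertices, of degree $\lambda^{-O(1)}$, with the following property. A uniformly random walk of $t$ steps stays inside a given set of density at most $\beta$ with probability at most $(\beta+\lambda)^t$.*

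A multiset $\Phi\subseteq\{\pm1\}^\Omega$ is *$\epsilon$-biased* if every nonempty product of coordinates has mean at most $\epsilon$ in absolute value over $\Phi$. Such multisets can be constructed in time $\mathrm{poly}(|\Omega|/\epsilon)$ [13, 2].

**Lemma 2.4.** *A real affine subspace of $\mathbb R^\Omega$ of codimension at least $j$ contains at most a $2^{-j}+\epsilon$ fraction of an $\epsilon$-biased multiset.*

*Proof.* Change coordinates from $\{\pm1\}$ to $\{0,1\}$. As $x$ ranges over the Boolean points of the subspace, the vectors $(1,x)$ have real rank at most $|\Omega|-j+1$. Their rank over $\mathbb F_2$ is no larger. Hence these points satisfy $j$ independent affine equations over $\mathbb F_2$. The indicator of these equations is an average of $2^j$ signed characters, of which exactly one is constant. ∎

### 2.1 Low-degree partitions of the cube

Polynomials in this subsection are regarded as functions on a cube $\{\pm1\}^L$. For a set $T$ of variables and $z\in\{\pm1\}^T$, let $H|_z$ denote $H$ with the variables in $T$ set to $z$. A *difference operator on $T$ of degree at most $D$* is a map
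$$\partial H=\sum_{z\in\{\pm1\}^T}g_z\cdot H|_z,$$
where the $g_z$ are polynomials of degree at most $D$ in the variables outside $T$, and $\sum_z g_z=0$.

Let $F_0(x)=x$. For $t\ge1$, let $A_1,\dots,A_4$ be copies of $F_{t-1}$ on four disjoint blocks of variables, and put
$$F_t=\tfrac12\,(A_1A_2+A_2A_3+A_3A_4-A_4A_1).$$
This equals $A_1A_2$ if $A_1=A_3$, and $A_3A_4$ otherwise. So $F_t$ is a $\pm1$-valued function of $4^t$ variables, of degree at most $2^t$.

**Lemma 2.5.** *For every set $S$ of fewer than $3^t$ variables, there are a set $T$ disjoint from $S$, with $|T|\le2^t$, and a difference operator $\partial$ on $T$ of degree at most $2^t$, such that $\partial F_t=1$.*

*Proof.* For $t=0$ the set $S$ is empty, and we take $g_z=z/2$.

For $t\ge1$, some two blocks $i\ne j$ each contain fewer than $3^{t-1}$ elements of $S$. By induction there are operators $\partial_i,\partial_j$ on sets $T_i,T_j$, with coefficients $g_z,g'_{z'}$, such that $\partial_iA_i=\partial_jA_j=1$. Each involves only the variables of its own block. It therefore annihilates functions of the other blocks and commutes with multiplication by them. Let $T=T_i\cup T_j$.

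If $A_iA_j$ appears in $F_t$, then $\partial_i\partial_jF_t=\pm\frac12$. The coefficients $\pm2g_zg'_{z'}$ give the required operator.

Otherwise $\{i,j\}$ is $\{1,3\}$ or $\{2,4\}$, and we use
$$\partial_1F_t=\tfrac{A_2-A_4}2,\quad \partial_3F_t=\tfrac{A_2+A_4}2,\qquad\text{or}\qquad \partial_2F_t=\tfrac{A_3+A_1}2,\quad\partial_4F_t=\tfrac{A_3-A_1}2 .$$
Neither $\partial_iF_t$ nor $\partial_jF_t$ depends on blocks $i$ and $j$, and their sum $A$ is $A_2$ or $A_3$ respectively. Take the coefficients
$$A\cdot\big(g_z\,\mathbb 1_{\{z'=(1,\dots,1)\}}+g'_{z'}\,\mathbb 1_{\{z=(1,\dots,1)\}}\big).$$
They sum to zero, have degree at most $2^t$, and give $\partial F_t=A^2=1$. ∎

**Lemma 2.6.** *Let $M\ge2$ be a power of two and $\rho\ge1$ an integer. There are $L,D\geq 1$ and functions $G_1,\dots,G_M:\{\pm1\}^L\to\{0,1\}$, of degree at most $D$ and summing to 1, with the following property. For every $o\in[M]$ and $S\subseteq[L]$ with $|S|\le\rho D$, there are $T\subseteq[L]\setminus S$ with $|T|\le D$, and polynomials $g_z$ of degree at most $D$ in the variables outside $T$, such that*
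$$\sum_{z\in\{\pm1\}^T}g_z\cdot G_o|_z=1.\tag{1}$$

*Proof.* Write $M=2^\mu$ and choose $t$ with $3^t>\rho\mu2^t$. Put $L=\mu4^t$ and $D=\mu2^t$. Identify $[M]$ with $\{\pm1\}^\mu$ and define
$$G_o=\prod_{j=1}^\mu\frac{1+o_jF_t(x^{(j)})}2$$
on $\mu$ disjoint blocks $x^{(j)}$. Since $|S|<3^t$, Lemma 2.5 gives an operator $\partial_j$ in each block. The operator $2o_j\partial_j$ sends the $j$th factor to 1. Composing these $\mu$ operators gives (1). ∎

## 3 Algorithm for LLP-LTF[2] and LLP-LTF[3]

For $b\in\{0,1\}$, a *$b$-witness* is either

- a single vector from a monochromatic bag with label $b$, or
- a pair of vectors from a non-monochromatic bag of size 3 with majority label $b$.

Under any satisfying LTF, a $b$-witness contains a vector of label $b$. Let $\mathcal N$ consist of all non-monochromatic bags and all unions of a 0-witness with a 1-witness. It has $O(m^2)$ members, each of size at most 4, and a satisfying LTF splits all of them.

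Let $\omega=(\sqrt5-1)/2$, so that $1-\omega=\omega^2$ and $\omega^3=\sqrt5-2$. Put $\beta=2/3$ if $q=2$, and $\beta=\omega$ if $q=3$.

> **Algorithm $\mathcal A$.**
> 1. For $\ell=O(\log m)$ rounds, apply Theorem 2.1 to the members of $\mathcal N$ not yet split. Record the LTFs obtained.
> 2. Partition the feature-vectors into *cells* according to the values of these LTFs.
> 3. A cell *prefers* 1 if it contains a 1-witness, and prefers 0 otherwise.
> 4. Independently, give each cell its preferred label with probability $\beta$, and the other label otherwise.

**Lemma 3.1.** *If every member of $\mathcal N$ is split in Step 1, then each bag is satisfied in Step 4 with probability at least $\vartheta_q$.*

*Proof.* No cell contains both a 0-witness and a 1-witness, since their union is split. So a cell containing a $b$-witness prefers $b$.

*Case: monochromatic bag.* It meets at most $q$ cells, all preferring its label. The probability is at least $\beta^q=\vartheta_q$.

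*Case: non-monochromatic pair.* It meets two cells. The probability is $2\beta(1-\beta)$ or the larger quantity $\beta^2+(1-\beta)^2$. The former is $4/9$ for $q=2$ and $2\omega^3$ for $q=3$.

*Case: non-monochromatic triple meeting two cells.* The two vectors sharing a cell form a witness, so that cell receives the majority label with probability $\omega$. The other cell receives the minority label with probability at least $\omega^2$. The product is at least $\omega^3$.

*Case: non-monochromatic triple meeting three cells.* According as $0,1,2$ or $3$ of the cells prefer the majority label, the probability is
$$3\omega^5,\qquad 2\omega^4+\omega^6,\qquad \omega^3+2\omega^5,\qquad 3\omega^4 .$$
Each exceeds $\omega^3$, because $3\omega^2>1$ and $2\omega>1$. ∎

**Proof of Theorem 1.3.** The expected number of sets left unsplit after Step 1 is at most $(1-c_1)^\ell|\mathcal N|$. This is below $0.01$ for a suitable $\ell=O(\log m)$. When none is left, Lemma 3.1 applies. Each bag depends on at most three cells, so the method of conditional expectations, carried out in $\mathbb Q(\sqrt5)$, finds cell labels satisfying at least $\vartheta_qm$ bags. Sign patterns that do not occur in the data are given label 0. ∎

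## 4 Hardness Result

All our hardness results follow from the next theorem, which is proved in Appendix B.

**Theorem 4.1.** *Fix an integer $C\ge1$ and a power of two $M\ge2$. There is a deterministic polynomial time reduction from the problem in Theorem 2.2 that outputs a dimension $d\ge n$, a rational $\delta>0$, and vectors $\mathbf p_{i,o},\mathbf u_{i,o}\in\mathbb Z^d$ for $i\in[N]$ and $o\in[M]$. All numbers have $O(d^2\log d)$ bits, and $\sum_o\mathbf u_{i,o}\ne\mathbf 0$ for every $i$. Define the* clusters
$$K_{i,o}=\Big\{\mathbf p_{i,o}+\delta\sum_{o'\in[M]}\lambda_{o'}\mathbf u_{i,o'}\ :\ \lambda\in[-2,2]^M\Big\},$$
*and say that an LTF* cuts group $i$ *if it splits $K_{i,o}$ for some $o$. The following hold.*

YES Case. *There are $\mathbf r\in\mathbb R^d$ and $o(1),\dots,o(N)\in[M]$ such that*
$$\langle\mathbf r,\mathbf u_{i,o}\rangle=\mathbb 1_{\{o=o(i)\}},\qquad \langle\mathbf r,\mathbf p_{i,o(i)}\rangle>0,\qquad \langle\mathbf r,\mathbf p_{i,o}\rangle=0\ \text{ for }o\ne o(i).$$

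NO Case. *Every LTF cuts at most $d^{-C}N$ groups.*

**Lemma 4.2.** *Keep only $d^C$ groups, sampled uniformly and independently. The* YES *case is preserved. In the* NO *case, with probability $1-o(1)$, every LTF cuts fewer than $d^2$ of the sampled groups.*

*Proof.* The first claim is immediate. By convexity, an LTF splits a cluster exactly when it splits the set of its corner points $\lambda\in\{\pm2\}^M$. There are $\mathrm{poly}(d)$ corners in total, and LTFs have VC dimension $d+1$. Hence only $2^{O(d\log d)}$ sets of groups arise as the set cut by an LTF. Each has density at most $d^{-C}$, so it receives at least $d^2$ samples with probability at most $\binom{d^C}{d^2}d^{-Cd^2}\le1/(d^2)!$. A union bound finishes the proof. ∎

**From clusters to bags.** A *shape* is a tuple of positive integers $(n_1,\dots,n_b;s)$ with $b\le M$ and $\max_jn_j\le s\le\sum_jn_j$. Given a shape, a group $i$ and distinct $o_1,\dots,o_b\in[M]$, we build a bag with label sum $s$ that has $n_j$ vectors in $K_{i,o_j}$.

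Take disjoint sets $I_1,\dots,I_b$ of positions, with $|I_j|=n_j$. For each $o\in[M]$ choose a set $S_o$ of $s$ positions, subject to $S_{o_j}\supseteq I_j$. Position $a\in I_j$ receives the vector
$$\mathbf x_a=\mathbf p_{i,o_j}+\delta\sum_{o\in[M]}(\sigma_{a,o}+\theta_a)\,\mathbf u_{i,o},\qquad \sigma_{a,o}=\begin{cases}+1&a\in S_o,\\-1&a\notin S_o.\end{cases}$$

The shifts $\theta_a\in[0,1)$ serve only to make the vectors distinct. If the instance has $P$ positions in total, we choose them greedily among the multiples of $1/P$. Since $\sum_o\mathbf u_{i,o}\ne\mathbf 0$, each position has $P$ distinct candidate vectors, so one of them is unused.

In the YES case, $\langle\mathbf r,\mathbf x_a\rangle$ is positive exactly when $a\in S_{o(i)}$. Indeed, if $o_j\ne o(i)$, it equals $\delta(\sigma_{a,o(i)}+\theta_a)$. If $o_j=o(i)$, then $a\in S_{o(i)}$ and both terms are positive. So $\mathsf{pos}(\langle\mathbf r,\cdot\rangle)$ satisfies every bag built in this way.

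It remains to analyze the NO case. We call a group *uncut* by a hypothesis if none of its LTFs cuts that group. The hypothesis is then constant on each cluster of the group.

**Proof of Theorem 1.1.** Take $M=2$, and give each group one bag of shape $(q-2,2;\,q-1)$. On an uncut group the predicted label sum is $0$, $2$, $q-2$ or $q$. None of these equals $q-1$, because $q\ge4$. So only bags of cut groups can be satisfied.

For (a), use Theorem 4.1 with exponent $\lceil 2C\rceil$. Then $d^C$ LTFs cut at most a $d^{-C}$ fraction of the groups. For (b), use Lemma 4.2 with $C\ge2/\varepsilon$. Then $m=d^C$, and $\ell$ LTFs cut at most $\ell d^2\le\ell m^\varepsilon$ groups. ∎

**Proof of Corollary 1.2.** For any fixed $C$, the coordinates in Theorem 1.1(a) have at most $d^3$ bits once $d$ is large. On these instances the learner therefore has running time at most $d^a$ and promised accuracy at least $d^{-a}$, for some $a$ independent of $C$. Choose $C>a$, run the learner for at most $d^a$ steps on uniformly random bags of the instance, and accept if its output satisfies more than a $d^{-C}$ fraction of them. The output contains at most $d^a$ LTFs, so NO instances are never accepted. YES instances are accepted with probability at least $1/2$. ∎

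**Proof of Theorem 1.4.** We use two shapes with prescribed weights. Each group receives the bags of both shapes for all tuples of distinct $o_j$, replicated to realize the weights. This is a constant number of bags per group.

Suppose that the hypothesis labels an $\alpha$ fraction of the clusters of an uncut group with 1. The labels of at most three random distinct clusters are within total variation distance $3/M$ of independent $\mathrm{Bernoulli}(\alpha)$ bits. Up to this error, the fraction of satisfied bags in the group is as follows.

For $q=2$, give weight $1/3$ to $(1,1;2)$ and weight $2/3$ to $(1,1;1)$, as in [17]. The fraction is
$$\tfrac13\alpha^2+\tfrac43\alpha(1-\alpha)=\tfrac49-\big(\alpha-\tfrac23\big)^2\le\vartheta_2 .$$

For $q=3$, give weight $\omega/(3+\omega)$ to $(1,1,1;3)$ and weight $3/(3+\omega)$ to $(2,1;2)$. The fraction is
$$\frac{\omega\alpha^3+3\alpha(1-\alpha)}{3+\omega}.$$
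The numerator has derivative $3(\omega\alpha^2-2\alpha+1)$, whose roots are $\omega$ and $\omega^{-2}>1$. The maximum on $[0,1]$ is thus at $\alpha=\omega$, where the value is $\omega^3=\vartheta_3$.

Approximate the weights by rationals within $\zeta/3$, and take $M\ge9/\zeta$. By Theorem 4.1 with exponent $\lceil C\rceil+1$, any $d^C$ LTFs cut an $o(1)$ fraction of the groups. By Lemma 4.2 with an exponent greater than $2/\varepsilon$, the same holds for any $m^{1-\varepsilon}$ LTFs. In either case at most a $\vartheta_q+\zeta$ fraction of the bags is satisfied. ∎

## 5 Conclusions

For hypotheses that use between a large multiple of $\log m$ and $m^{1-\varepsilon}$ LTFs, the best efficiently attainable fraction of satisfiable bags is $4/9$ at size 2 and $\sqrt5-2$ at size 3, unless NP = RP. From size 4 onwards, one cannot guarantee more than $m^{\varepsilon}$ bags per LTF, for any $\varepsilon>0$. This answers the main question of [17] in the negative, even for weak learning by layered threshold networks of arbitrary polynomial size.

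Two questions remain. The first is whether Theorem 1.1(b) has a deterministic reduction. The second is the true dependence on the dimension for $q=4$. We show that the attainable fraction is below every inverse polynomial in $d$, but not that it is as small as $2^{-d^{\Omega(1)}}$.

## A A Linear Encoding of Label Cover

Throughout the appendices, $n$ is sufficiently large in terms of all fixed constants. We put $\kappa=\lceil\log n\rceil$ and $k=\kappa^2$.

**Definition A.1.** A *label system* consists of a finite-dimensional rational vector space $W$, a vector $\mathbf 1\in W$, finite sets $V$ of *locations* and $\Omega$ of *labels*, and vectors $\mathbf e_{v,a}\in W$ satisfying
$$\sum_{a\in\Omega}\mathbf e_{v,a}=\mathbf 1\qquad\text{for every }v\in V.$$
For a linear functional $y:W\to\mathbb R$, let $\mathrm{supp}_v(y)=\{a:y(\mathbf e_{v,a})\ne0\}$.

- The functional $y$ is *integral* if $y(\mathbf 1)=1$ and all $y(\mathbf e_{v,a})\in\{0,1\}$. It then selects exactly one label at each location.
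- The system is *$(j,\eta)$-spread* if every $y$ with $y(\mathbf 1)\ne0$ has $|\mathrm{supp}_v(y)|<j$ for at most an $\eta$ fraction of the locations.

**Theorem A.2.** *An instance from Theorem 2.2 can be transformed in deterministic polynomial time into a label system which has an integral functional in the* YES *case and is $(k,n^{-1/2})$-spread in the* NO *case.*

*Proof.* We proceed in three steps. Quotient spaces are given coordinates by Gaussian elimination.

**Step 1: folding.** Take formal generators $\mathbf 1$ and $\mathbf e_{u,a}$, for all vertices $u$ and $a\in\Sigma$. Let $W$ be their span modulo the relations
$$\sum_a\mathbf e_{u,a}=\mathbf 1,\qquad\sum_{a:\,\pi(a)=b}\mathbf e_{u,a}=\mathbf e_{u',b},$$
the first for every vertex, and the second for every edge $(u,u')$ with map $\pi$ and every $b\in\Sigma$. The locations are the edges, each carrying the vectors of its left endpoint. A satisfying labeling gives an integral functional.

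Suppose $y(\mathbf 1)\ne0$, so that every vertex has nonempty support. Give each right vertex any label in its support, and each left vertex a uniformly random label in its support. By the second relation, the label of $u'$ has a preimage in the support of $u$. So an edge whose left support has size less than $\kappa^3$ is satisfied with probability at least $\kappa^{-3}$. In the NO case such edges form at most a $\kappa^3(\log n)^{-6}\le\kappa^{-2}$ fraction. The system is $(\kappa^3,\kappa^{-2})$-spread.

**Step 2: reducing the number of labels.** Choose a prime $P\in[\kappa^9,2\kappa^9]$, and identify the labels with distinct polynomials of degree less than $\kappa$ over $\mathbb F_P$. Let $\Phi_0\subseteq\{\pm1\}^\Sigma$ be $(1/n)$-biased. The new locations are the triples $(v,\xi,\phi)\in V\times\mathbb F_P\times\Phi_0$. The new labels are the pairs $(x,\sigma)\in\mathbb F_P\times\{\pm1\}$, and
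$$\mathbf e_{(v,\xi,\phi),(x,\sigma)}=\sum_{a:\ a(\xi)=x,\ \phi(a)=\sigma}\mathbf e_{v,a}.$$
Integral functionals remain integral.

In the NO case, fix $y$ with $y(\mathbf 1)\ne0$, a location $v$ with $|\mathrm{supp}_v(y)|\ge\kappa^3$, and $\kappa^3$ labels in this support. They take distinct values at a random $\xi$ except with probability $\kappa^6\cdot\kappa/P\le\kappa^{-2}$. Fix such a $\xi$, and divide these values into $k$ batches of size $\kappa$.

Let $x$ be one of the values. If neither $(x,1)$ nor $(x,-1)$ is in the new support, then
$$\sum_{a:\ a(\xi)=x}\phi(a)\,y(\mathbf e_{v,a})=0.$$
This is a nontrivial linear equation in $\phi$, and different values $x$ give equations in disjoint variables. By Lemma 2.4, all equations of a given batch hold with probability at most $2^{-\kappa}+1/n\le2/n$. Hence, except with probability $2k/n$, every batch contributes a label to the new support. The total failure probability is at most $2\kappa^{-2}+2k/n\le1/\kappa$. The new system is $(k,1/\kappa)$-spread.

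**Step 3: expander walks.** Rename the locations and labels from Step 2 as $V$ and $\Omega$. Repeat each location $|V|$ times so that their number is a perfect square, and place on them the graph of Theorem 2.3 with $\lambda=1/\kappa$. Let $t=\lceil\kappa/\log\kappa\rceil$.

The final locations are the walks $\bar v=(v_0,\dots,v_t)$, and the final labels are the tuples $\bar a\in\Omega^{t+1}$. Adjoin generators $\mathbf e_{\bar v,\bar a}$ to $W$, and take the quotient by the relations
$$\sum_{\bar a:\ a_j=a}\mathbf e_{\bar v,\bar a}=\mathbf e_{v_j,a}\qquad(0\le j\le t,\ a\in\Omega).\tag{2}$$
Summing (2) over $a$ shows that this is a label system. Its size is polynomial because $\kappa^{O(t)}=n^{O(1)}$. An integral functional extends by selecting, at each walk, the tuple of its labels.

In the NO case, let $y$ be a functional on the final space with $y(\mathbf 1)\ne0$. It induces a functional on the space of Step 2. By (2), $|\mathrm{supp}_{v_j}(y)|\le|\mathrm{supp}_{\bar v}(y)|$ for every $j$. So a walk with support smaller than $k$ stays inside a fixed set of density at most $1/\kappa$. The fraction of such walks is at most $(2/\kappa)^t\le2^{t-\kappa}\le n^{-1/2}$. ∎

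## B Proof of Theorem 4.1

Start from the system of Theorem A.2. If $\mathbf 1$ is the zero vector, there is no integral functional and the input is already recognized as a NO instance. So assume that $W=\mathbb Q^w$ and that $\mathbf 1$ is the first basis vector. There is an absolute integer constant $c$ such that the system has description length at most $n^c$. In particular $w,|\Omega|\le n^c$.

Given $C$ and $M$, put $\rho=1+20c(C+2)$, and take $L,D,G_1,\dots,G_M$ from Lemma 2.6. Set
$$d=n^{5cD},\qquad\epsilon=d^{-(C+2)},$$
and let $\Phi\subseteq\{\pm1\}^\Omega$ be $\epsilon$-biased. Constants hidden in $O(\cdot)$ may depend on $C$ and $M$.

### B.1 The construction

A *test* is a tuple $\tau=(v_1,\dots,v_L;\phi_1,\dots,\phi_L)\in V^L\times\Phi^L$. For a function $H$ on $\Omega^L$, define the tensor
$$[H]_\tau=\sum_{a\in\Omega^L}H(a)\ \mathbf e_{v_1,a_1}\otimes\dots\otimes\mathbf e_{v_L,a_L}.$$
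Say that $H$ has *order at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates.

If $H$ does not depend on some coordinate, summing over that coordinate puts $\mathbf 1$ in the corresponding tensor factor. So if $H$ has order at most $4D$, then $[H]_\tau$ lies in the span of the basis tensors with at most $4D$ factors different from $\mathbf 1$. This span does not depend on $\tau$, and its dimension is at most $2^Lw^{4D}\le d$. After padding with zero coordinates, we regard such tensors as $d$-dimensional vectors.

Let $G_o^\phi(a)=G_o(\phi_1(a_1),\dots,\phi_L(a_L))$, which has order at most $D$. For an assignment $\alpha$ of labels to some of the coordinates, let $\mathbb 1_\alpha(a)$ indicate that $a$ extends $\alpha$. List all assignments to at most $3D$ coordinates, including the empty one, as $\alpha_1,\dots,\alpha_R$. We have $R\le2^L|\Omega|^{3D}\le d$.

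The groups are the pairs $i=(\tau,t)$, where $\tau$ is a test and $t\in[d^{C+3}]$. Define
$$\mathbf u_{i,o}=[G_o^\phi]_\tau,\qquad\mathbf p_{i,o}=\sum_{j=1}^Rt^j\,[\mathbb 1_{\alpha_j}G_o^\phi]_\tau.\tag{3}$$
Then $\sum_o\mathbf u_{i,o}=\mathbf 1^{\otimes L}\ne\mathbf 0$. The construction takes polynomial time, since $L$ is a constant.

Let $Q\le2^{n^c}$ be a common denominator for the label system. Multiplying the vectors in (3) by $Q^L$ makes them integral, with entries bounded by some integer $Z=2^{O(d\log d)}$. In B.2 and B.3 we absorb this common factor into $\mathbf r$. Finally, put
$$\delta=\frac1{4M\,(d+2)!\,Z^{d+1}},\tag{4}$$
which has $O(d^2\log d)$ bits.

### B.2 Proof of YES Case

Let $y$ be integral, and let $\mathbf r$ represent the functional $y^{\otimes L}$. For a test $\tau$, let $a^*$ be the tuple of labels selected by $y$ at $v_1,\dots,v_L$. Then $\langle\mathbf r,[H]_\tau\rangle=H(a^*)$.

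For $i=(\tau,t)$, let $o(i)$ be the unique $o$ with $G_o^\phi(a^*)=1$. For $o\ne o(i)$, all terms in (3) evaluate to zero. For $o=o(i)$, the vector $\mathbf u_{i,o}$ evaluates to 1. All terms of $\mathbf p_{i,o}$ are then nonnegative, and the term of the empty assignment is positive. ∎

### B.3 Proof of NO Case: exact incidences

Fix $\mathbf r\in\mathbb R^d$, and extend it to a functional $Y$ on all $L$-fold tensors. For a test $\tau$, write $\nu(H)=Y([H]_\tau)$. The map $\nu$ is linear. It depends on the locations $v_1,\dots,v_L$, but not on $\phi_1,\dots,\phi_L$. Moreover, $\nu(\mathbb 1_\alpha)$ depends only on the locations of the coordinates assigned by $\alpha$.

Call $\tau$ *bad* if there are $o,o'\in[M]$ such that $\nu(G_{o'}^\phi)\ne0$ and
$$\nu(H\,G_o^\phi)=0\quad\text{for all }H\text{ of order at most }3D.\tag{5}$$

**Lemma B.1.** *A uniformly random test is bad with probability $O(\epsilon)$.*

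*Proof.* Since $G_{o'}^\phi$ has order at most $D$, the condition $\nu(G_{o'}^\phi)\ne0$ implies that $\nu(\mathbb 1_{\alpha^0})\ne0$ for an assignment $\alpha^0$ to some set $J$ of at most $D$ coordinates. We take a union bound over the $O(1)$ choices of $J$ and $o$.

Fix these choices and condition on the locations $(v_j)_{j\in J}$. If there is no such $\alpha^0$ on $J$, there is nothing to bound. Otherwise fix one. We show that (5) has probability $O(\epsilon)$ over the remaining choices.

*Revealing the locations.* We maintain a family $\mathcal F$ of assignments $\alpha$ with $\nu(\mathbb 1_\alpha)\ne0$, starting from $\mathcal F=\{\alpha^0\}$. For each $j\notin J$, in increasing order, reveal $v_j$.

Call $j$ *blocked* if some $\alpha\in\mathcal F$ has fewer than $k$ extensions $\alpha'=\alpha\cup\{j\mapsto a\}$ with $\nu(\mathbb 1_{\alpha'})\ne0$. If $j$ is not blocked, choose $k$ such extensions of each $\alpha\in\mathcal F$, call them its *$j$-children*, and add them to $\mathcal F$. Nothing is ever removed, and always $|\mathcal F|\le(k+1)^L$.

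Just before $v_j$ is revealed, each $\alpha\in\mathcal F$ defines a functional $y_\alpha$ on $W$. Its value at $\mathbf x$ is the value of $Y$ on the tensor with $\mathbf x$ in factor $j$, with $\mathbf e_{v_l,\alpha(l)}$ in each factor $l$ assigned by $\alpha$, and with $\mathbf 1$ elsewhere. This functional does not depend on $v_j$, and
$$y_\alpha(\mathbf 1)=\nu(\mathbb 1_\alpha)\ne0,\qquad y_\alpha(\mathbf e_{v_j,a})=\nu(\mathbb 1_{\alpha\cup\{j\mapsto a\}}).$$

By Theorem A.2, whatever has been revealed so far, $j$ is blocked with probability at most $(k+1)^Ln^{-1/2}\le n^{-1/4}$. The probability that at least $(\rho-1)D$ coordinates are blocked is therefore at most
$$2^L\,n^{-(\rho-1)D/4}=2^L\epsilon.\tag{6}$$

*Revealing the signs.* Fix locations for which fewer than $(\rho-1)D$ coordinates are blocked. Apply Lemma 2.6 with $S$ the union of $J$ and the blocked coordinates. It gives $T=\{j_1<\dots<j_s\}$ with $s\le D$, and polynomials $g_z$ satisfying (1).

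Form a $k$-ary tree of depth $s$ with root $\alpha^0$, in which the children of a node at depth $l$ are its $j_{l+1}$-children. This tree does not depend on $\phi$.

For $z\in\{\pm1\}^l$, let $G^{\phi,z}$ be obtained from $G_o^\phi$ by replacing the arguments $\phi_{j_1}(a_{j_1}),\dots,\phi_{j_l}(a_{j_l})$ with $z_1,\dots,z_l$. For a node $\alpha$ at depth $l$, define the event
$$\mathcal E_\alpha:\quad\nu(\mathbb 1_\alpha\,H\,G^{\phi,z})=0\quad\text{for all }z\in\{\pm1\}^l\text{ and all }H\text{ of order at most }2D-l.$$
It does not depend on $\phi_{j_1},\dots,\phi_{j_l}$. Since $|J|\le D$, condition (5) implies the event at the root. Let $P_l$ be the maximum of $\Pr[\mathcal E_\alpha]$ over the nodes at depth $l$.

We first show that $P_s=0$. After substituting $\phi_j(a_j)$ for its variables, $g_z$ becomes a function $g_z^\phi$ of order at most $D\le2D-s$. If $\mathcal E_\alpha$ held at a leaf, (1) would give
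$$\nu(\mathbb 1_\alpha)=\sum_z\nu(\mathbb 1_\alpha\,g_z^\phi\,G^{\phi,z})=0,$$
contradicting $\alpha\in\mathcal F$.

Now let $\alpha$ have depth $l<s$, and put $j=j_{l+1}$. Condition on all the $\phi_{j'}$ with $j'\ne j$. This determines the events of all children of $\alpha$.

Suppose that the event fails at the child $\alpha'=\alpha\cup\{j\mapsto b\}$. Then there are $z\in\{\pm1\}^l$, $\sigma\in\{\pm1\}$ and $H$ of order at most $2D-l-1$, all chosen independently of $\phi_j$, with
$$\nu(\mathbb 1_{\alpha'}\,H\,G^{\phi,(z,\sigma)})\ne0.$$
If $\phi_j(b)=\sigma$, the left side equals $\nu\big(\mathbb 1_\alpha\cdot\mathbb 1_{\{a_j=b\}}H\cdot G^{\phi,z}\big)$. Since $\mathbb 1_{\{a_j=b\}}H$ has order at most $2D-l$, the event $\mathcal E_\alpha$ then fails. In other words, $\mathcal E_\alpha$ forces $\phi_j(b)=-\sigma$.

Different children have different labels $b$. So if at least $k/2$ of the children's events fail, $\mathcal E_\alpha$ prescribes at least $k/2$ coordinates of $\phi_j$. By Lemma 2.4 its conditional probability is then at most $2^{-k/2}+\epsilon\le2\epsilon$. Here we used $k\ge\log^2n$ and $\epsilon=n^{-O(1)}$.

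On the other hand, by Markov's inequality, more than $k/2$ of the children's events hold with probability at most $2P_{l+1}$. Thus
$$P_l\le2\epsilon+2P_{l+1},$$
which gives $P_0\le2^{D+1}\epsilon$. Together with (6), this proves the lemma. ∎

**Lemma B.2.** *For every affine function $h(\mathbf x)=\langle\mathbf r,\mathbf x\rangle+r_0$, only an $O(\epsilon)$ fraction of the groups $i$ have $h(\mathbf p_{i,o})=0$ and $\langle\mathbf r,\mathbf u_{i,o'}\rangle\ne0$ for some $o,o'$.*

*Proof.* By Lemma B.1 it suffices to consider a test $\tau$ that is not bad and has $\nu(G_{o'}^\phi)\ne0$ for some $o'$. Then (5) fails for every $o$. The functions $\mathbb 1_{\alpha_1},\dots,\mathbb 1_{\alpha_R}$ span all functions of order at most $3D$. Hence
$$h(\mathbf p_{(\tau,t),o})=r_0+\sum_{j=1}^Rt^j\,\nu(\mathbb 1_{\alpha_j}G_o^\phi)$$
is a nonzero polynomial in $t$ of degree at most $d$. At most $Md$ of the $d^{C+3}$ values of $t$ are roots for some $o$. This is an $M\epsilon$ fraction. ∎

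### B.4 Proof of NO Case: from cuts to exact incidences

Let $h(\mathbf x)=\langle\mathbf r,\mathbf x\rangle+r_0$, and suppose that $\mathsf{pos}(h)$ cuts $N'\ge1$ groups. On a cluster that it splits, $h$ is nonconstant and, by convexity, has a zero. For each cut group, choose the center $\mathbf p$ of a split cluster, and the vector $\mathbf u$ of that group maximizing $|\langle\mathbf r,\mathbf u\rangle|$. Then
$$|h(\mathbf p)|\le2M\delta\,|\langle\mathbf r,\mathbf u\rangle|\qquad\text{and}\qquad\langle\mathbf r,\mathbf u\rangle\ne0.\tag{7}$$

Number these pairs $(\mathbf p_j,\mathbf u_j)$, for $j\in[N']$, so that $s_j=|\langle\mathbf r,\mathbf u_j\rangle|$ is nondecreasing. Let $U_j\subseteq\mathbb R^{d+1}$ be the span of $(\mathbf p_1,1),\dots,(\mathbf p_j,1)$.

We claim that $(\mathbf u_j,0)\notin U_j$. Otherwise it is a combination of at most $d+1$ linearly independent vectors $(\mathbf p_l,1)$ with $l\le j$. By Cramer's rule the coefficients have absolute value at most $(d+1)!\,Z^{d+1}$. Taking the inner product with $(\mathbf r,r_0)$ and using (7) and (4), we get
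$$s_j\le(d+2)!\,Z^{d+1}\cdot2M\delta\,s_j=s_j/2.$$
This contradicts $s_j>0$.

The spaces $U_j$ are nested and nonzero, so they take at most $d+1$ distinct values. Some value $U$ therefore occurs for at least $N'/(d+1)$ indices $j$. A real vector space is not a finite union of proper subspaces. So by the claim there is $(\mathbf r',r_0')\in U^\perp$ with $\langle\mathbf r',\mathbf u_j\rangle\ne0$ for all these $j$.

The affine function $\langle\mathbf r',\cdot\rangle+r_0'$ vanishes at all the corresponding $\mathbf p_j$. Lemma B.2 now gives
$$N'\le(d+1)\cdot O(\epsilon)\cdot N\le d^{-C}N.$$
This completes the proof of Theorem 4.1. ∎
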